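# Closer Approximations for the Hierarchical Median Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give two polynomial-time algorithms for the hierarchical median problem in weighted metric spaces. The first is deterministic, and its output is within a factor of $16+\varepsilon$ of optimal at all levels simultaneously. The second is randomized, and its expected error at each level is within a factor of $3e+\varepsilon\approx 8.155$ of optimal. Earlier constructions, even when combined with the recent $(1+2/e+\varepsilon)$-approximation for $k$-median, give ratios of about $27.8$ and $17.4$, respectively. The ratio 16 was previously known only with unlimited computation.

## 1 Introduction

Plaxton [14] proved that every weighted metric space has a hierarchical clustering, with nested cluster representatives, whose $k$-median error is within a constant factor of optimal for every $k$. He also showed how to find one in polynomial time. Later work reduced the constant by computing a $k$-median solution for each $k$ and then making these solutions compatible. The resulting ratios are products of two losses, one for compatibility and one for approximating $k$-median. We show that the two losses need not be multiplied.

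### 1.1 Preliminaries

We fix a metric space $(U,d)$ with $n$ points, each point $x$ having a nonnegative weight $w(x)$. All input numbers are rational. We write $w(X)=\sum_{x\in X}w(x)$, and similarly for other functions on $U$. For a nonempty set $X$ and $1\le k\le n$, let

$$d(x,X)=\min_{z\in X}d(x,z),\qquad \mathit{error}(X)=\sum_{x\in U}w(x)d(x,X),\qquad \mathit{opt}_k=\min_{|X|=k}\mathit{error}(X).$$

Let $n_+$ be the number of points of positive weight. We assume $n_+\ge2$, since otherwise the problem is trivial. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. Throughout, $\delta$ is a constant such that $1/\delta$ is an integer no smaller than 20. The degree of a polynomial time bound may depend on $\delta$.

Remark: Plaxton also treats a relaxed triangle inequality. We consider only the ordinary one, which is the setting of all ratios quoted below.

### 1.2 The k-median problem

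The *$k$-median problem* is to find a set of $k$ points of minimum error. Charikar *et al.* [4] obtained the first constant ratio. Cohen-Addad *et al.* [6] reached $2+\varepsilon$, and Byrka *et al.* [3] matched this bound by iterative rounding. A recent preprint of OpenAI [13] achieves $1+2/e+\varepsilon$. When the permitted centers are specified separately from the demand points, this is optimal unless $\mathbf P=\mathbf{NP}$.

### 1.3 The hierarchical median problem

By an *assignment* we mean an idempotent map $\sigma:U\to U$. The points in its range are its *representatives*, and its error is $\sum_x w(x)d(x,\sigma(x))$. A *hierarchical ordering* [14] is a sequence of assignments $\sigma_n,\dots,\sigma_1$ in which $\sigma_k$ has $k$ representatives and arises from $\sigma_{k+1}$ by transferring all points of one representative to another. It has *ratio* $a$ if the error of $\sigma_k$ is at most $a\cdot\mathit{opt}_k$ for every $k$. The *hierarchical median problem* is to minimize this ratio. A randomized algorithm has ratio $a$ if, for every $k$, the expected error of $\sigma_k$ is at most $a\cdot \mathit{opt}_k$.

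Plaxton's algorithm loses a factor of 8 on top of the incremental median algorithm of Mettu and Plaxton [11], for a ratio near 240. Given a $\rho$-approximate $k$-median algorithm, Lin *et al.* [10] obtain ratio $20.71\rho$ deterministically and $10.03\rho$ with randomization. Dai [8] lowers the deterministic coefficient to 16. Nikoleit *et al.* [12] report 16 as the best known upper bound even without a limit on running time. The table compares our results with these bounds, evaluated at $\rho=1+2/e+\varepsilon$.

| Polynomial-time ratio | Earlier work | This paper |
|---|---|---|
| Deterministic | $16\rho\approx27.8$ | $16+\varepsilon$ (Theorem 2) |
| Randomized | $10.03\rho\approx17.4$ | $3e+\varepsilon\approx8.155$ (Theorem 3) |

We do not claim that either new ratio is optimal.

As in [10], it is enough to construct selected levels of the hierarchy. A *coarsening* of $\sigma$ is an assignment $\tau\sigma$, where $\tau$ is an idempotent map from the range of $\sigma$ to itself.

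**Lemma 1.1** *Let $\pi_0,\dots,\pi_m$ be assignments, each a coarsening of its predecessor, where $\pi_0$ is the identity and $\pi_m$ has one representative. In polynomial time we can find a hierarchical ordering with the following property. If $\pi_t$ has at most $k$ representatives, then the error of $\sigma_k$ is at most the largest error among $\pi_0,\dots,\pi_t$.*

Proof: To pass from $\pi_{s-1}$ to $\pi_s=\tau\pi_{s-1}$, perform the transfers from $r$ to $\tau(r)$ one at a time. Each point moves at most once, so the effect of a transfer on the error does not depend on the order. Perform the transfers in nondecreasing order of their effects. The error is then convex in the number of transfers, and so is largest at an endpoint. ∎

Both of our algorithms begin with the *initial assignment*, which sends all points of weight zero to one point of positive weight and fixes the remaining points. It has $n_+$ representatives and error zero, so only levels $k<n_+$ need attention.

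### 1.4 Outline

Section 2 shows how to round a fractional $k$-median solution while controlling a potential on the points, at the price of a constant number of extra centers. Section 3 shows that at every level, either these extra centers are affordable or $k$-median can be solved almost exactly. Section 4 gives a coarsening step for each of the two cases. When extra centers are affordable, we use them to cancel the effect of the merges on later levels, and this saving pays for the use of a 2-approximate solution. Section 5 combines the two steps to obtain the deterministic result. Section 6 obtains the randomized result by taking the cost of later levels as the potential.

## 2 Rounding with a Potential

An *opening vector* is a vector $y\in[0,1]^U$ with $y(U)\ge1$. A *unit* of $y$ is a vector $x$ with $0\le x\le y$ and $x(U)=1$. For a point $j$ and nonnegative weights $u$, define

$$C_j(y)=\min_{x\text{ a unit of }y}\ \sum_i x_id(j,i),\qquad C(u,y)=\sum_ju_jC_j(y),$$

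$$N(y)=y(U),\qquad V(y)=\sum_iy_i(1-y_i).$$

Each $C_j$ is convex.

Let $0\le L\le1$. A function $\varphi$ on $U$ is an *$L$-potential* if $|\varphi(i)-\varphi(j)|\le L\,d(i,j)$ for all $i$ and $j$. Put

$$d_\varphi(j,i)=d(j,i)+\varphi(i)-\varphi(j).$$

This directed distance satisfies the triangle inequality. Moreover, $0\le d_\varphi\le(1+L)d$ and $d_\varphi(j,i)+d_\varphi(i,j)=2d(i,j)$. This section is devoted to the following theorem.

**Theorem 1** *There is a constant $K_1=K_1(\delta)$ with the following property. Given an opening vector $y$, weights $u$, and an $L$-potential $\varphi$, we can find in polynomial time a nonempty set $X$ such that $|X|\le N(y)+K_1$ and*

$$\sum_ju_j\min_{i\in X}d_\varphi(j,i)\le(2+L)(1+16\delta)\,C(u,y).$$

The moves used below, and the form of the function $\Phi_j$, come from Byrka *et al.* [3]. For $L=0$, the theorem is a weighted, deterministic form of their result. Retaining a point's cheaper fractional centers after one of its own centers opens is also an ingredient of [13]. The new elements here are the treatment of $\varphi$ and the way the number of centers is controlled.

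Let $M=4/\delta^4$. We first set aside opening mass in proportion to $V$.

**Lemma 2.1** *In polynomial time we can find an opening vector $y'$ such that $C(u,y')\le(1+14\delta)C(u,y)$ and $N(y')+2V(y')/M\le N(y)+1$.*

Proof: See Appendix A. ∎

### 2.1 Algorithm

The algorithm maintains a vector, again called $y$, which starts at $y'$. A point $i$ is *open* if $y_i=1$, and *fractional* if $0<y_i<1$.

For each fractional $h$, let $z^h$ be a unit of $y$ minimizing $\sum_iz^h_id_\varphi(h,i)$. Since $d_\varphi(h,h)=0$, we may take $z^h_h=y_h$. For each pair $(i,\theta)$ with $0\le\theta<y_i$, let

$$G(i,\theta)=\{h\ne i\mid h\text{ is fractional and }z^h_i>\theta\}.$$

If this set has $y$-mass less than $M$, regard it as a single, possibly empty, *part*. Otherwise split it greedily into parts of mass between $M$ and $2M+1$. Each part defines a *move*, which sets $y_i$ to 1 and sets $y$ to 0 on the part. There are $O(n^3)$ distinct moves.

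Let $b_j$ be the minimum of $d_\varphi(j,i)$ over open points $i$, or $\infty$ if there are none. With the convention $0\cdot\infty=0$, define

$$\Phi_j(y)=\min_x\Big[(2+L)\sum_hx_hd(j,h)+(1-x(U))\,b_j\Big],\tag{1}$$

where $x$ is supported on the fractional points, $0\le x\le y$, and $x(U)\le1$. Also define

$$\Phi=\sum_ju_j\Phi_j,\qquad s=N+V/M,\qquad \Psi=\big((s-s(y'))^+\big)^2+12MV.$$

Put $\Phi_0=(2+L)C(u,y')$ and $V_0=V(y')$, and note that $\Phi(y')\le\Phi_0$. If either number is zero, the open points (or any one point, if none is open) already satisfy Theorem 1. Otherwise let

$$\Gamma=\Phi+\frac{\delta\Phi_0}{12MV_0}\,\Psi.$$

While some point is fractional, the algorithm performs a move that changes $y$ and does not increase $\Gamma$. It then returns the open points.

### 2.2 Analysis

For a function $F$ of the current vector, let $\Delta F$ be its change under a move. Define the *drift* of $F$ as

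$$\mathcal DF=\sum_i\int_0^{y_i}\ \sum_{\text{parts of }G(i,\theta)}\Delta F\ d\theta .$$

**Lemma 2.2** *For every point $j$, we have $\mathcal D\Phi_j\le0$.*

Proof: Let $x$ attain the minimum in Equation 1. Write

$$Y=x(U),\quad b=b_j,\quad d_i=d(j,i),\quad p_i=(2+L)d_i,\quad a_i=d_\varphi(j,i),\quad \hat a_i=\min(a_i,b).$$

By optimality, $p_h\le b$ whenever $x_h>0$. Terms containing the factor $1-Y$ are understood to vanish when $Y=1$.

Consider the move given by a part $G$ of $G(i,\theta)$. It changes $b_j$ to $\hat a_i$. We obtain a feasible vector for the new minimum by setting $x_h$ to zero whenever $h\in G\cup\{i\}$ or $p_h>\hat a_i$. Since $\hat a_i\le p_i$, this gives

$$\Delta\Phi_j\le\gamma_i+\sum_{h\in G}x_h(\hat a_i-p_h)^+,\qquad\text{where}\quad\gamma_i=(1-Y)(\hat a_i-b)-\sum_hx_h(p_h-\hat a_i)^+ .$$

We have $\gamma_i\le0$ and $x_i\le y_i$. Summing over parts and integrating therefore yields

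$$\mathcal D\Phi_j\le\sum_ix_i\gamma_i+\sum_hx_h\sum_iz^h_i(\hat a_i-p_h)^+.\tag{2}$$

Fix $h$ with $x_h>0$. Suppose that $z^h_{i'}>x_{i'}$ and $z^h_i<x_i$. The optimality of $z^h$ implies $d_\varphi(h,i')\le d_\varphi(h,i)$, so

$$a_{i'}\le d_\varphi(j,h)+d_\varphi(h,i)\le d_\varphi(j,h)+d_\varphi(h,j)+a_i=2d_h+a_i .$$

Match the mass common to $z^h$ and $x$ with itself, and match the rest of $x$ with part of the excess of $z^h$ over $x$. This leaves mass $1-Y$ of $z^h$ unmatched, and for that mass we use $\hat a_{i'}\le b$. Hence

$$\sum_iz^h_i(\hat a_i-p_h)^+\le(1-Y)(b-p_h)+\sum_ix_i(2d_h+a_i-p_h)^+.$$

Substituting into Equation 2 and using $\hat a_i\le a_i$, we obtain

$$\mathcal D\Phi_j\le(1-Y)\sum_hx_h(a_h-p_h)+\sum_{h,i}x_hx_if(h,i),$$

where $f(h,i)=(2d_h+a_i-p_h)^+-(p_h-a_i)^+$.

The first term is nonpositive. It remains to show that $f(h,i)+f(i,h)\le0$ for all $h$ and $i$. Since $f(h,i)$ is nondecreasing in $a_i$, we may replace $a_i$ by $(1+L)d_i$, and likewise for $a_h$. Assume $d_i\le d_h$, and put $t=d_h-d_i$ and $v=(1+L)d_i-Ld_h$. Then

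$$f(h,i)=v^++v-2d_h,\qquad f(i,h)=2d_i+t-v-(v-t)^+.$$

The sum is $v^+-(v-t)^+-t$, which is at most zero. ∎

**Lemma 2.3** *We have $\mathcal D\Psi\le0$.*

Proof: Let $\int$ denote summation over $i$ together with integration over $\theta$. For a pair $(i,\theta)$, let $q$ be its number of parts, and let $g=1-y_i-y(G(i,\theta))$.

A fractional point $h$ belongs to $G(i,\theta)$ for a set of pairs of measure $\sum_{i\neq h}z_i^h=1-y_h$. Thus $\int g=V-V=0$. Since $\int g^+\le V$, we also have $\int g^-\le V$. If $q\ge2$, then $q-1\le y(G(i,\theta))/M-1\le g^-/M$. Hence $\int(q-1)\le V/M$, and

$$\mathcal DN=\int(q-1)(1-y_i)\le V/M,\qquad -\mathcal DV=V+\int(q-1)y_i(1-y_i)\in[V,2V].$$

In particular, $\mathcal Ds\le0$.

The values $|\Delta N|$ over the parts of one pair sum to at most $|g|$. Indeed, if $q\ge2$, each $\Delta N$ is negative and their sum is at least $g$. No move increases $V$, so $\int\sum|\Delta s|\le2V+2V/M\le4V$. Each move has $|\Delta s|\le 2M+1+(2M+2)/M\le3M$. Consequently $\int\sum(\Delta s)^2\le12MV$.

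Now apply the inequality $((t+\Delta)^+)^2\le(t^+)^2+2t^+\Delta+\Delta^2$ with $t=s-s(y')$. It gives

$$\mathcal D\Psi\le2t^+\mathcal Ds+12MV+12M\,\mathcal DV\le0.\qquad∎$$

We can now prove Theorem 1. The last two lemmas give $\mathcal D\Gamma\le0$. While a fractional point exists, the moves that change $y$ have positive measure, and the other moves contribute nothing to the drift. Thus the required move exists. It reduces the number of fractional points, so there are at most $n$ iterations.

Initially $\Gamma\le(1+\delta)\Phi_0$, and both $\Phi$ and $\Psi$ are nonnegative. At termination we therefore have

$$\sum_ju_jb_j=\Phi\le(1+\delta)\Phi_0\qquad\text{and}\qquad\Psi\le24MV_0/\delta.$$

The first inequality and Lemma 2.1 give the claimed cost. The second gives

$$|X|\le s(y')+\sqrt{24MV_0/\delta}\le N(y')+2V_0/M+6M^2/\delta.$$

By Lemma 2.1, we may take $K_1=1+6M^2/\delta$. ∎

## 3 Flat and Rigid Solutions

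Li and Svensson [9] showed that a constant number of extra centers can be eliminated in the $k$-median problem. Cohen-Addad *et al.* [6] treat separately the instances that are sensitive to the number of centers. We need a version of this distinction that can be tested on a given solution and that also says something about smaller values of $k$.

Let $K=\max(K_1,K_2)$, where $K_2$ is the integer constant of Lemma 4.2 below, which depends only on $\delta$. Let $c>0$, and let $X$ be a set with $\mathit{error}(X)\le4c$. Assign each point to a nearest member of $X$, and let $W_o$ be the weight assigned to $o$. Call $o$ *loose* if $|X|\ge2$ and

$$W_o\cdot d(o,X\setminus\{o\})\le\delta c/K.$$

We say that $X$ is *flat at $c$* if it has at least $3K$ loose points, and *rigid at $c$* otherwise.

**Lemma 3.1** *If $X$ is flat at $c$, then in polynomial time we can delete $K$ of its points while increasing its error by at most $\delta c$.*

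Proof: Join each loose point to a nearest other point of $X$. No subgraph of the resulting graph has more edges than vertices, so it can be 3-colored greedily. Delete $K$ loose points of one color. The nearest neighbor chosen for each deleted point survives, and moving the weight there costs at most $\delta c/K$. ∎

The next lemma is a variant of the approximation schemes for stable instances due to Awasthi *et al.* [2] and to Cohen-Addad and Schwiegelshohn [7].

**Lemma 3.2** *For each $k$, we can find in polynomial time a set $S$ of $k$ points with the following property. If some set of at least $k$ points is rigid at some $c\ge\mathit{opt}_k/4$, then $\mathit{error}(S)\le(1+\delta)\mathit{opt}_k$.*

Proof: See Appendix B. ∎

**Lemma 3.3** *For each $k<n_+$, we can find the following in polynomial time.*

1. *An opening vector $y^k$ with $0<C(w,y^k)\le(1+\delta)\mathit{opt}_k$ that either is the indicator of a set of $k$ points or satisfies $N(y^k)\le k-K$.*
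2. *A set $S_k$ of $k$ points that has the property in Lemma 3.2 and satisfies $\mathit{error}(S_k)\le2(1+18\delta)\mathit{opt}_k$.*

Proof: There are two candidates for $y^k$. One is the indicator of the set $S$ of Lemma 3.2. The other, available when $k>K$, minimizes $C(w,y)$ subject to $N(y)\le k-K$, and is found by linear programming. Take the cheaper one.

An optimal set of $k$ points is either rigid or flat at $c=\mathit{opt}_k$. The upper bound in the first claim follows from Lemma 3.2 in the former case and from Lemma 3.1 in the latter. The cost is positive because a vector of cost zero opens all $n_+$ points of positive weight.

If the first candidate was taken, let $S_k=S$. Otherwise apply Theorem 1 to $y^k$ with $u=w$, $L=0$, and $\varphi=0$. Pad the result to $k$ points, and let $S_k$ be the better of this set and $S$. ∎

## 4 Two Coarsening Steps

A *configuration* is a partition of $U$ into clusters of positive weight, together with three objects for each cluster $P$:

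- a *representative* $r_P\in P$;
- an *anchor* $a_P\in U$;
- a *base* $\mu_P$, which is a nonnegative function on $U$ of total mass $w(P)$.

The assignment of the configuration maps $P$ to $r_P$. The anchors determine which clusters are merged. The bases, taken together, stand in for the original weights when we estimate the cost of later levels. Define

$$Q=\sum_P\sum_{x\in P}w(x)\big(d(x,a_P)+d(a_P,r_P)\big),$$

$$T=\sum_P\sum_z\mu_P(z)d(z,a_P),\qquad E(X)=\sum_P\sum_z\mu_P(z)d(z,X).$$

The error of the assignment is at most $Q$. Within each cluster, average the inequality $d(z,X)\le d(z,a_P)+d(a_P,x)+d(x,X)$ over $z$ and $x$, weighted by $\mu_P$ and $w$. This gives

$$E(X)\le\mathit{error}(X)+Q+T.\tag{3}$$

A configuration is *$c$-bounded* if $Q+2T\le8c$ and $T\le2c$. Each of the following two steps runs in polynomial time and produces a configuration whose assignment is a coarsening of the given one.

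### 4.1 The rigid step

This step is a nesting argument of the kind used in [10]. Used alone with optimal $k$-median solutions, it recovers the known bound of 16.

**Lemma 4.1** *Given a $c$-bounded configuration and a set $X$ with $E(X)\le4c$, we can produce a $4c$-bounded configuration that has at most $|X|$ clusters, has the same function $E$, and satisfies $Q\le16c$.*

Proof: Move each anchor to a nearest point of $X$. The total weighted movement is

$$m=\sum_Pw(P)d(a_P,X)\le T+E(X)\le T+4c.$$

This raises $Q$ by at most $2m$ and $T$ by at most $m$.

Now merge clusters that have the same anchor. Add their bases, and keep the representative closest to the anchor. This leaves $T$ and $E$ unchanged and does not increase $Q$. The new values satisfy $Q'\le Q+2T+8c\le16c$ and $T'\le2T+4c\le8c$. Hence $Q'+2T'\le32c$. ∎

### 4.2 The flat step

We use the following standard form of the Shapley–Folkman argument. Suppose we have several nonnegative vectors, each of positive total mass, and $D$ linear functions of the whole collection. Then we can change the vectors so that all but at most $D$ of them have a single nonzero entry, without enlarging their supports or altering their masses or the $D$ function values. To do so, take a vertex of the polytope defined by these conditions. A vertex has no more nonzero entries than there are equations.

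Let $J=\lceil\log_2(8/\delta)\rceil$.

**Lemma 4.2** *There is a constant $K_2=K_2(\delta)$ with the following property. Suppose we are given a $c$-bounded configuration and sets $X_0,\dots,X_J$ such that $\mathit{error}(X_i)\le4\cdot2^ic$ for all $i$ and $E(X_0)\le(4-\delta)c$. Then we can produce a $2c$-bounded configuration with at most $|X_0|+K_2$ clusters in which each $E(X_i)$ has increased by at most $\delta c$.*

Proof: Put $D=J+2$, $\Lambda=2^{J+5}$, $\xi=\delta/(4\Lambda)$, and $\eta=\delta\xi/(4D)$. We proceed in three stages.

First, we simplify the bases. Change them, preserving $T$ and all $E(X_i)$, so that all but at most $D$ are concentrated on a single point. Call the corresponding clusters *simple*. The other clusters are left alone from now on. Move the anchor of each simple cluster to the point carrying its base. If the weighted movement is $m$, then $T$ falls by $m$ and $Q$ rises by at most $2m$. Thus the configuration remains $c$-bounded.

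Second, we form groups. For each simple cluster $P$, define the $D$-dimensional vector

$$v_P=w(P)\cdot\big(d(a_P,r_P),\,d(a_P,X_0),\dots,d(a_P,X_J)\big).$$

By Equation 3,

$$\sum_P\|v_P\|_1\le Q+\sum_iE(X_i)\le 8c+\sum_{i=0}^J(4\cdot 2^i+8)c\le\Lambda c.$$

Classify the simple clusters according to a point of $X_0$ nearest to the anchor. Within each class, a cluster of norm greater than $\eta c$ forms a group by itself. Pack the remaining clusters greedily into groups of total norm at most $2\eta c$, all but at most one of which have total norm greater than $\eta c$. Altogether there are at most $|X_0|+\Lambda/\eta$ groups.

Third, we merge each group $G$ into one cluster. This cluster takes the anchor and representative of a *leader* $P\in G$, and its whole base is placed at that anchor. Its vector is then $v_P\,w(G)/w(P)$, where $w(G)$ is the total weight of the group. We claim that the leaders can be chosen so that no coordinate of the sum of all the vectors grows by more than $\delta c$.

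To see this, consider a group with more than one member. If leader $P$ is chosen with probability $w(P)/w(G)$, the expected new vector is $\sum_{P\in G}v_P$, whose norm is at most $2\eta c$. By Markov's inequality, the norm of the new vector exceeds $2\eta c/\xi$ with probability at most $\xi$. Condition on this not happening. Since all coordinates are nonnegative, each expectation grows by a factor of at most $1/(1-\xi)\le 1+2\xi$.

Now change the leader distributions, preserving the sum of the expected vectors, so that all but at most $D$ of them are deterministic. In each exceptional group, choose any leader in the support. Each coordinate of the sum has then grown by at most

$$2\xi\Lambda c+2D\eta c/\xi=\delta c,$$

as claimed.

The claim gives the required bound on each $E(X_i)$. It also shows that the terms $d(a_P,r_P)$ add at most $\delta c$ to $Q$. Anchors in one group share a nearest point of $X_0$. So the terms $d(x,a_P)$ add to $Q$ at most the old plus the new value of the $X_0$-coordinate, which is at most $2E(X_0)+\delta c$.

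In all, $Q$ rises by at most $2(4-\delta)c+2\delta c=8c$ in the third stage, and $T$ does not change. Hence $Q+2T\le16c$ and $T\le 2c$. We may take $K_2=\lceil\Lambda/\eta\rceil+D$. ∎

## 5 A Deterministic Hierarchical Median Algorithm

**Theorem 2** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm for the hierarchical median problem with ratio $16+\varepsilon$.*

### 5.1 Algorithm

Compute the sets $S_k$ of Lemma 3.3, and let $S_{n_+}$ be the set of points of positive weight. Let $c_0$ be the least positive weight times the least positive distance, so that $c_0\le\mathit{opt}_k$ for all $k<n_+$. A *threshold* is a number $c=2^ic_0$, where $i$ is a nonnegative integer.

For a threshold $c$, let $k(c)$ be the least $k$ with $\mathit{error}(S_k)\le(4-4\delta)c$. Call $c$ flat or rigid according to whether $S_{k(c)}$ is flat or rigid at $c$. If $c$ is rigid, let $X(c)=S_{k(c)}$. If $c$ is flat, let $X(c)$ be the subset of size $k(c)-K$ given by Lemma 3.1. In both cases,

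$$\mathit{error}(X(c))\le(4-3\delta)c.\tag{4}$$

Start with the clusters of the initial assignment, placing each anchor and base at the representative. Then $Q=T=0$. Set $c=c_0$, and repeat the following until a step with $k(c)=1$ has been performed.

- If $c$ is rigid, apply Lemma 4.1 with $X=X(c)$, and multiply $c$ by 4.
- If $c$ is flat, apply Lemma 4.2 with $X_i=X(2^ic)$, and multiply $c$ by 2.

Finally, apply Lemma 1.1.

The number of steps is $O(1+\log(\mathit{error}(S_1)/c_0))$. A flat step multiplies the common denominator of the bases by a determinant with polynomially many bits, so all numbers remain of polynomial length.

### 5.2 Analysis

**Lemma 5.1** *When the step with threshold $c$ begins, the configuration is $c$-bounded and $E(X(c))\le(4-\delta)c$. When it ends, the assignment has at most $k(c)$ representatives and error at most $16c$.*

Proof: We use induction on the steps. Everything except the bound on $E(X(c))$ follows from Lemmas 4.1 and 4.2.

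Consider the moment just after the last flat step whose threshold is at most $2^{-J-1}c$, or the start if there is no such step. At that moment $Q+T\le8\cdot2^{-J}c\le\delta c$. Equations 3 and 4 then give $E(X(c))\le(4-2\delta)c$.

Rigid steps do not alter $E$. The later flat steps that precede the current step have distinct thresholds $2^{-i}c$ with $1\le i\le J$. Each of them includes $X(c)$ among its sets, and so raises $E(X(c))$ by at most $2^{-i}\delta c$. These increases total less than $\delta c$. ∎

**Lemma 5.2** *Let $k<n_+$, and let $c$ be the threshold of the first step with $k(c)\le k$. Then $c\le(1+20\delta)\mathit{opt}_k$.*

Proof: This is clear if $c=c_0$. Otherwise let $c'$ be the threshold of the preceding step. Then $k<k(c')$, so $\mathit{error}(S_k)>4(1-\delta)c'$.

If $c'$ is flat, then $c=2c'$, and Lemma 3.3 gives $(1-\delta)c<(1+18\delta)\mathit{opt}_k$.

If $c'$ is rigid, then $c=4c'$, and we may assume $\mathit{opt}_k\le4c'$. The set $S_{k(c')}$ has more than $k$ points and is rigid at $c'$. Hence $\mathit{error}(S_k)\le(1+\delta)\mathit{opt}_k$, which gives $(1-\delta)c<(1+\delta)\mathit{opt}_k$.

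In both cases the claim follows from $\delta\le1/20$. ∎

By Lemmas 1.1, 5.1, and 5.2, the error of $\sigma_k$ is at most $16(1+20\delta)\mathit{opt}_k$ for every $k$. Taking $\delta\le\varepsilon/320$ proves Theorem 2. ∎

## 6 A Randomized Hierarchical Median Algorithm

**Theorem 3** *For every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm for the hierarchical median problem with ratio $3e+\varepsilon$.*

In fact, we deterministically compute a list of hierarchical orderings, and the algorithm returns a uniformly random member of the list. Let $y^k$ be as in Lemma 3.3, and put $c_k=C(w,y^k)$ and $\beta=3(1+16\delta)$.

**Lemma 6.1** *Let $Z$ be a nonempty set of points with weights $u$, let $\psi$ be any rational-valued function on $Z$, and let $k<n_+$. In polynomial time we can find an idempotent map $\tau:Z\to Z$, with range of size at most $k$, such that*

$$\sum_{j\in Z}u_j\big[d(j,\tau(j))+\psi(\tau(j))\big]\le\sum_{j\in Z}u_j\big[\psi(j)+\beta C_j(y^k)\big].$$

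Proof: For $i\in U$, let $\varphi(i)=\min_{r\in Z}(d(i,r)+\psi(r))$, and let $r(i)$ attain the minimum. Then $\varphi$ is a 1-potential, and $\varphi\le\psi$ on $Z$. We can find a set $X$ of at most $k$ points with

$$\sum_{j\in Z}u_j\min_{i\in X}d_\varphi(j,i)\le\beta\sum_{j\in Z}u_jC_j(y^k).$$

If $y^k$ is the indicator of a set of $k$ points, take that set and use $d_\varphi\le2d$. Otherwise apply Theorem 1 with $L=1$.

Let $\tau(j)$ minimize $d(j,r)+\psi(r)$ over $r\in\{r(i)\mid i\in X\}$, preferring $j$ itself in a tie. The definition of $r(i)$ and the triangle inequality give $\psi(r(i))\le d(r(i),r)+\psi(r)$ for all $r\in Z$. Hence $\tau$ is idempotent. Finally, for every $i\in X$,

$$d(j,\tau(j))+\psi(\tau(j))\le d(j,i)+\varphi(i)=d_\varphi(j,i)+\varphi(j)\le d_\varphi(j,i)+\psi(j).\qquad∎$$

The next lemma selects levels by the randomized doubling argument used by Chrobak *et al.* [5] and Lin *et al.* [10].

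**Lemma 6.2** *Given positive numbers $\nu_k$ for $1\le k<n_+$, we can find in polynomial time a hierarchical ordering whose errors $\mathit{err}_k$ satisfy $\sum_k\nu_k\mathit{err}_k\le e\beta\sum_k\nu_kc_k$.*

Proof: For a sequence $n_+=k_0>k_1>\dots>k_m=1$, put $\alpha_t=\sum_{k<k_{t-1}}\nu_k$. By a shortest path computation, find the sequence minimizing

$$\sum_{t=1}^m\alpha_tc_{k_t}=\sum_k\nu_k\sum_{t:\,k_{t-1}>k}c_{k_t}.$$

We claim that the minimum is at most $e\sum_k\nu_kc_k$. Choose $\theta$ uniformly from $[0,1)$, and consider the *bids* $e^{i+\theta}$ for all integers $i$. For each bid $b$, take the least $k<n_+$ with $c_k\le b$, if there is one. The distinct indices obtained form a sequence of the required kind.

For a fixed $k$, the inner sum above is then at most the sum of all bids up to and including the first one that is at least $c_k$. That bid has expectation $(e-1)c_k$, and the sum is $e/(e-1)$ times as large. This proves the claim.

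Starting from the initial assignment, perform $m$ coarsenings. Let $u^t$ place the weight of each cluster on its representative after step $t$, so that $u^0=w$. In step $t$, apply Lemma 6.1 to the current representatives, with weights $u^{t-1}$, with $k=k_t$, and with

$$\psi(j)=\frac{\beta}{\alpha_t}\sum_{s>t}\alpha_sC_j(y^{k_s}).$$

Let $m_t=\sum_ju_j^{t-1}d(j,\tau(j))$ be the weighted movement in this step. The lemma gives

$$\alpha_tm_t+\beta\sum_{s>t}\alpha_sC(u^t,y^{k_s})\le\beta\sum_{s\ge t}\alpha_sC(u^{t-1},y^{k_s}).$$

These inequalities telescope to $\sum_t\alpha_tm_t\le\beta\sum_t\alpha_tc_{k_t}$.

The error after step $t$ is at most $m_1+\dots+m_t$. Lemma 1.1 therefore provides an ordering with $\mathit{err}_k\le\sum_{t:\,k_{t-1}>k}m_t$. Hence $\sum_k\nu_k\mathit{err}_k\le\sum_t\alpha_tm_t$, and the lemma follows. ∎

We complete the proof of Theorem 3 by the multiplicative weights method [1]. Start with $p_k=1$ for $1\le k<n_+$. Put $W=3\beta n/\delta$, and perform $R=\lceil W\ln n/\delta^2\rceil$ rounds. In each round, apply Lemma 6.2 with

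$$\nu_k=\frac1{c_k}\left((1-\delta)\frac{p_k}{\sum_ip_i}+\frac{\delta}{n_+-1}\right),$$

and append the resulting ordering to the list. Let $\rho_k=\mathit{err}_k/c_k$, and multiply each $p_k$ by $1+\delta\rho_k/W$.

Since $\sum_k\nu_kc_k=1$, Lemma 6.2 gives $\rho_k\le W$ and $\sum_kp_k\rho_k\le\frac{e\beta}{1-\delta}\sum_kp_k$ in every round. Let $\bar\rho_k$ be the average of $\rho_k$ over the rounds. At the end,

$$(1+\delta)^{R\bar\rho_k/W}\le p_k\le n\exp\left(\frac{R\delta e\beta}{(1-\delta)W}\right).$$

(The first inequality uses $1+\delta t\ge(1+\delta)^t$ for $0\le t\le1$. The second bounds the growth of $\sum_kp_k$.) Taking logarithms,

$$\bar\rho_k\le\frac{\delta e\beta/(1-\delta)+\delta^2}{\ln(1+\delta)}=3e+O(\delta).$$

Since $c_k\le(1+\delta)\mathit{opt}_k$, Theorem 3 follows for sufficiently small $\delta$. ∎

Remark: If the vectors $y^k$ were replaced by $\rho$-approximate integral solutions fixed in advance, this argument would give ratio $2e\rho+\varepsilon$. That exceeds 9.43 even for $\rho=1+2/e$. The further gain comes from rounding only after the potential is known.

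## References

[1] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

[2] P. Awasthi, A. Blum, and O. Sheffet. Stability yields a PTAS for k-median and k-means clustering. In *Proceedings of FOCS*, 2010.

[3] J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, and Z. Wang. k-Clustering via iterative randomized rounding. arXiv:2604.06046, 2026.

[4] M. Charikar, S. Guha, É. Tardos, and D. B. Shmoys. A constant-factor approximation algorithm for the k-median problem. *Journal of Computer and System Sciences*, 65:129–149, 2002.

[5] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50:455–478, 2008.

[6] V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, and O. Svensson. A (2+ε)-approximation algorithm for metric k-median. In *Proceedings of STOC*, 2025.

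[7] V. Cohen-Addad and C. Schwiegelshohn. On the local structure of stable clustering instances. In *Proceedings of FOCS*, 2017.

[8] W. Dai. A 16-competitive algorithm for hierarchical median problem. *Science China Information Sciences*, 57, 2014.

[9] S. Li and O. Svensson. Approximating k-median via pseudo-approximation. *SIAM Journal on Computing*, 45:530–547, 2016.

[10] G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing*, 39:3633–3669, 2010.

[11] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32:816–832, 2003.

[12] H. Nikoleit, A. Anand, A. M. Naredla, and H. Röglin. The art of being difficult: combining human and AI strengths to find adversarial instances for heuristics. arXiv:2601.16849, 2026.

[13] OpenAI. The approximation threshold for metric k-median. Preprint, github.com/openai/math, September 2026.

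[14] C. G. Plaxton. Approximation algorithms for hierarchical location problems. Technical Report TR-02-60, University of Texas at Austin, November 2002.

## A Proof of Lemma 2.1

Write $C_j=C_j(y)$, and let $x^j$ be a unit attaining this value. We use the filtering of Charikar *et al.* [4]. Scan all points in nondecreasing order of $C_j$, and make $j$ a *hub* unless an earlier hub lies within distance $8C_j$. Each point $j$ then has a hub $\ell(j)$ with $d(j,\ell(j))\le8C_j$ and $C_{\ell(j)}\le C_j$. Distinct hubs $\ell$ and $\ell'$ satisfy $d(\ell,\ell')>8\max(C_\ell,C_{\ell'})$.

If there is only one hub $\ell$, take $y'=(1-\delta^2)y+\delta^2\mathbf 1_\ell$. The cost grows by a factor of at most $1+8\delta^2$. Also $N(y')=(1-\delta^2)N(y)+\delta^2$ and $V(y')\le N(y)$, so the lemma holds. Assume from now on that there are at least two hubs.

For a hub $\ell$, let $R_\ell$ be half the distance to the nearest other hub, and put $t_\ell=C_\ell/R_\ell<1/4$. The balls $B_\ell=\{i\mid d(\ell,i)<R_\ell\}$ are disjoint, and Markov's inequality gives $y(B_\ell)\ge1-t_\ell$. Define

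$$g_\ell=y(B_\ell)-1+2t_\ell\ \ge\ t_\ell,\qquad g=y\Big(U\setminus\bigcup_\ell B_\ell\Big)+\sum_\ell g_\ell .$$

Call $\ell$ *tight* if $g_\ell\le\delta^2$. A tight hub has $t_\ell\le\delta^2$ and $y(B_\ell)\le1+\delta^2$. For such a hub, let $I_\ell\subseteq H_\ell$ be the closed balls about $\ell$ of radii $C_\ell/\delta$ and $\delta R_\ell$. Markov's inequality gives $y(I_\ell)\ge1-\delta$ and $y(H_\ell)\ge1-t_\ell/\delta$.

We construct two auxiliary vectors and then mix them.

**The first vector.** For each tight $\ell$, choose a point $i_\ell\in I_\ell$, and replace the mass on $H_\ell$ by mass $\min(1,y(H_\ell))$ at $i_\ell$. Call the result $\hat y$. Redirecting the mass $x^j(H_\ell)$ to $i_\ell$ for each tight $\ell$ turns $x^j$ into a unit of $\hat y$. We bound its expected cost when $i_\ell$ is drawn from $I_\ell$ in proportion to $y$.

Suppose that $d(j,\ell)\ge R_\ell/3$. Every $i\in H_\ell$ then has $d(j,i)\ge R_\ell/4$. Redirection increases this distance by at most $2\delta R_\ell\le8\delta\,d(j,i)$.

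Now suppose that $d(j,\ell)<R_\ell/3$, which holds for at most one hub. We have $d(j,\ell)\le8C_j$ and $C_\ell\le C_j$. This is immediate if $\ell(j)=\ell$. Otherwise it follows from $8C_j\ge d(j,\ell(j))>R_\ell$ and $C_\ell\le\delta^2R_\ell$.

Every point of $H_\ell$ is strictly closer to $j$ than every point outside $B_\ell$. So $x^j$ either uses all the mass in $H_\ell$ or is supported in $B_\ell$. In both cases it leaves at most $\delta^2$ of the mass in $I_\ell$ unused. Writing $A=\sum_{i\in H_\ell}x^j_id(j,i)\le C_j$, we obtain

$$\mathbf E\,d(j,i_\ell)\le\frac{A+\delta^2(8C_j+C_j/\delta)}{1-\delta}\le A+4\delta C_j.$$

Since $x^j(H_\ell)\le 1$, the two cases together bound the expected cost of the redirected unit by $(1+12\delta)C_j$. The $u$-weighted total of these costs is a sum of terms that each depend on at most one choice $i_\ell$. Making each choice optimally therefore gives $C(u,\hat y)\le(1+12\delta)C(u,y)$. Clearly $N(\hat y)\le N(y)$.

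**The second vector.** Put $i_\ell=\ell$ for hubs that are not tight. Let $\tilde y$ have mass $1-2t_\ell>1/2$ at each $i_\ell$, and no other mass. Then $N(\tilde y)=N(y)-g$.

Consider a point $j$, let $\ell=\ell(j)$, and let $\ell'$ be the hub nearest to $\ell$. Since $R_{\ell'}\le R_\ell$, we have $d(\ell,i_{\ell'})\le(2+\delta)R_\ell$. Using mass $1-2t_\ell$ at $i_\ell$ and mass $2t_\ell<1/2$ at $i_{\ell'}$, we get

$$C_j(\tilde y)\le8C_j+C_\ell/\delta+2t_\ell(2+\delta)R_\ell\le2C_j/\delta.$$

**The mixture.** Let $y'=(1-\delta^2)\hat y+\delta^2\tilde y$. By convexity, $C(u,y')\le(1+14\delta)C(u,y)$. Also $N(y')\le N(y)-\delta^2g$.

It remains to bound $V(y')$. For a vector $z\in[0,1]^U$, let $F(z)$ be the sum of $1-z_i$ over the points $i=i_\ell$ with $\ell$ tight, plus the sum of $z_i$ over all other points. Then $F$ is affine and $V\le F$. The contributions to $F$ are bounded as follows.

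| Region | To $F(\hat y)$ | To $F(\tilde y)$ |
|---|---|---|
| $B_\ell$, with $\ell$ tight | $g_\ell+2t_\ell/\delta\le 3g_\ell/\delta$ | $2t_\ell\le 2g_\ell$ |
| $B_\ell$, with $\ell$ not tight | $1+g_\ell\le2g_\ell/\delta^2$ | $1\le g_\ell/\delta^2$ |
| Outside all balls | its $y$-mass | $0$ |

Hence $V(y')\le2g/\delta^2$, so $2V(y')/M\le\delta^2g$. The lemma follows. ∎

## B Proof of Lemma 3.2

Start with a set of $k$ points of error at most $a\cdot\mathit{opt}_k$, where $a$ is an absolute constant. The algorithm of Mettu and Plaxton [11] finds such a set for arbitrary weights. Put

$$\zeta=\delta/20,\qquad q=\lceil4(1+a)K/(\zeta\delta)\rceil,\qquad h=9K+4q.$$

While exchanging at most $h$ points reduces the error by more than a fraction $\zeta/(k+1)$, make such an exchange. This takes polynomial time. Let $S$ be the final set, and let $O$ be an optimal set of $k$ points.

Suppose that $X$ is rigid at $c$, that $|X|\ge k$, and that $\mathit{opt}_k\le4c$. Put $\lambda=\delta c/K$. For each $o\in X$ that is not loose, put $\rho_o=\lambda/W_o$. This is smaller than the distance from $o$ to any other point of $X$, so the open balls of radius $\rho_o/2$ about these points are disjoint. There are at least $k-3K$ such balls.

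Let $Y$ be either $S$ or $O$. By the triangle inequality,

$$\sum_{o\in X}W_od(o,Y)\le\mathit{error}(X)+\mathit{error}(Y)\le4(1+a)c.$$

So $d(o,Y)\le\zeta\rho_o$ for all but at most $q$ balls. Thus at least $k-3K-q$ balls meet $Y$. Since $|Y|=k$, at most $3K+q$ balls contain two or more points of $Y$.

It follows that at least $k-h$ balls contain exactly one point of $S$ and exactly one point of $O$, both within $\zeta\rho_o$ of the center. Call these two points *partners*.

We consider at most $k+1$ exchanges. Each pair of partners defines one exchange. A final exchange replaces all points of $S$ without a partner by all points of $O$ without a partner, and involves at most $h$ points of each set.

Fix a point $x$. Let $s_x$ and $o_x$ be nearest points to it in $S$ and $O$, at distances $S_x$ and $O_x$. Suppose that one of $s_x$ and $o_x$ has a partner, but the two are not partners of each other. Then the other lies outside the corresponding ball, so $S_x+O_x\ge(1/2-\zeta)\rho_o$. The distance between the partners in that ball is therefore at most

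$$2\zeta\rho_o\le5\zeta(S_x+O_x).$$

We serve $x$ in the exchanges as follows.

1. If the exchange removing $s_x$ also inserts $o_x$, serve $x$ by $o_x$ in that exchange.
2. Otherwise, if $o_x$ has a partner, serve $x$ by that partner in the exchange removing $s_x$. That exchange does not remove the partner.
3. In the remaining case, $s_x$ has a partner and $o_x$ does not. Serve $x$ by the partner of $s_x$ in the exchange removing $s_x$, and by $o_x$ in the final exchange.

In all other exchanges, $x$ stays with $s_x$. In each of the three cases, the changes in the distance of $x$, summed over all exchanges, amount to at most $O_x-S_x+5\zeta(S_x+O_x)$. Multiplying by $w(x)$, summing over $x$, and using the stopping condition, we obtain

$$-\zeta\cdot\mathit{error}(S)\le\mathit{opt}_k-\mathit{error}(S)+5\zeta\big(\mathit{error}(S)+\mathit{opt}_k\big).$$

Hence $\mathit{error}(S)\le\frac{1+5\zeta}{1-6\zeta}\mathit{opt}_k\le(1+\delta)\mathit{opt}_k$. ∎
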